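# Inverse-monotone variational inequalities, products of generalized projections, and weak continuity of the duality mapping

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $X$ be a uniformly smooth and uniformly convex Banach space. We prove that three properties are equivalent: the normalized duality mapping is weakly sequentially continuous; the variational inequality for every finite sum of strongly inverse-monotone operators is solvable on every nonempty bounded closed convex set; and every finite product of generalized projections onto such sets has a fixed point. For $1<p<\infty$, $p\ne2$, one operator or two projections already give a counterexample in $\ell^p$, although these variational inequalities always have approximate solutions there. In $L^p[0,1]$ even approximate solutions can fail to exist.

**Keywords** Variational inequality · Strongly inverse-monotone operator · Generalized projection · Weakly sequentially continuous duality mapping · Fixed point

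**Mathematics Subject Classification (2020)** 47H05 · 47H10 · 47J20 · 46B20

## 1 Introduction

Let $X$ be a real uniformly smooth and uniformly convex Banach space with normalized duality mapping $J$, and let $\mathcal C(X)$ be the family of its nonempty bounded closed convex subsets. Given $C\in\mathcal C(X)$ and $A\colon C\to X^*$, consider the problem of finding $x\in C$ such that
$$\langle Ax,v-x\rangle\ge0\quad\text{for all }v\in C. \tag{1.1}$$
Its solution set is denoted by $VI(C,A)$.

In a Hilbert space, (1.1) is solvable whenever $A$ is a finite sum of inverse strongly monotone operators. Likewise, every finite product of projections onto members of $\mathcal C(X)$ has a fixed point, whether or not the sets meet. Both facts follow from Browder's fixed point theorem [5]. The second underlies the theory of projection methods for inconsistent problems [10,12].

In a Banach space one uses Alber's generalized projection $\Pi_C$ [1] and the mapping $A_\alpha=J^{-1}(J-\alpha A)$, $\alpha>0$. Butnariu and Resmerita [9] studied the iterates of $\Pi_CA_\alpha$, and Li and Song [18] studied the two-step process
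$$x_{n+1}=\Pi_CJ^{-1}\big((1-\beta_n)JA_\alpha x_n+\beta_nJA_\alpha x_{n-1}\big). \tag{1.2}$$
Following [18], we call $A$ *strongly inverse-monotone* on $C$ if, for some $\alpha>0$,
$$\langle Ax-Ay,A_\alpha x-A_\alpha y\rangle\ge0\quad\text{for all }x,y\in C. \tag{1.3}$$
Such operators are also called Bregman inverse strongly monotone (see [8,15]). They include the Yosida approximations $r^{-1}(J-J(J+rS)^{-1}J)$ of maximal monotone operators $S$. In a Hilbert space, (1.3) is ordinary inverse strong monotonicity.

The stationary points of (1.2) are exactly the solutions of (1.1). However, in the convergence theorems of [18] the operator has a zero in $C$, and the same restriction appears in [15]. The forward-backward method of Bùi and Combettes [7] needs no such zero, but it concerns monotone operators and assumes that a solution exists. So one may ask whether (1.1) has a solution at all under (1.3).

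The classical existence theorems do not answer this question. The Hartman–Stampacchia theorem [13] requires monotonicity, which (1.3) does not imply. Kohsaka and Takahashi [16] proved a fixed point theorem for mappings of firmly nonexpansive type. Both $\Pi_C$ and $A_\alpha$ are of this type, but the class is not closed under composition. Alternating a left and a right Bregman projection minimizes a single function [2], but that argument does not apply to two left projections such as $\Pi_C$ and $\Pi_D$.

We show that existence is governed by the weak sequential continuity of $J$, a hypothesis used in [18] only to identify weak limits. It is necessary and sufficient for each of the two Hilbert space facts above (Theorem 3.1). Thus both hold, for example, in $(\bigoplus_n\ell^p_n)_{\ell^2}$, and both fail in every space $X$ containing an isomorphic copy of $\ell^p$, $p\ne2$. In $\ell^p$ itself, one operator or two projections suffice for a counterexample (Theorem 3.2). In $L^p[0,1]$, $p\neq2$, there is a problem (1.1) satisfying (1.3) whose gap function is bounded away from zero, so that no method can solve it even approximately (Theorem 3.3).

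Sufficiency is proved by a Galerkin argument in the spirit of Brezis [4]. For necessity, the main step is to turn an arbitrary weak discontinuity of $J$ into one that persists along a sequence with $\|z_{k+1}-z_k\|\to0$ (Lemma 2.3 and Proposition 2.1). The number of operators or sets in the resulting counterexample depends on the space. We do not know whether one operator or two sets always suffice in $X$ itself.

## 2 Preliminaries

Throughout, $X$ is uniformly smooth and uniformly convex, and $1<p<\infty$. Put $g=\frac12\|\cdot\|^2$ on $X$ and $G=\frac12\|\cdot\|^2$ on $X^*$, so that $g'=J$ and $G'=J^{-1}$. We use the following standard facts [1,20]. The mappings $J$ and $J^{-1}$ are homogeneous, preserve norms, and are uniformly continuous on bounded sets. The functions $g$ and $G$ are uniformly convex on bounded sets. In particular, $J$ is monotone, and for $x,y$ in a bounded set,
$$\langle Jx-Jy,x-y\rangle\to0\quad\text{implies}\quad\|x-y\|\to0. \tag{2.1}$$

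For a nonempty closed convex set $D$, the point $\Pi_Dx$ is the minimizer over $y\in D$ of $\phi(y,x)=\|y\|^2-2\langle Jx,y\rangle+\|x\|^2$. It is the unique $y\in D$ such that
$$\langle Jx-Jy,v-y\rangle\le0\quad\text{for all }v\in D. \tag{2.2}$$

A mapping $T$ is of *firmly nonexpansive type* [16] if
$$\langle JTx-JTy,Tx-Ty\rangle\le\langle Jx-Jy,Tx-Ty\rangle \tag{2.3}$$
on its domain. The left side is at least $(\|Tx\|-\|Ty\|)^2$, so $T$ is bounded on bounded sets. By (2.1), it is then uniformly continuous on bounded sets. Condition (1.3) says exactly that $A_\alpha$ is of this type.

By (2.2), $\Pi_D$ satisfies (2.3). Hence
$$B_D:=J-J\Pi_D$$
is strongly inverse-monotone on $X$, with $\alpha=1$. Also by (2.2),
$$VI(C,A)=\operatorname{Fix}(\Pi_CA_\alpha),\qquad VI(C,B_D)=\operatorname{Fix}(\Pi_C\Pi_D). \tag{2.4}$$

If $Y$ is a closed subspace of $X$, its duality mapping is $y\mapsto Jy|_Y$. Projections of points of $Y$ onto subsets of $Y$ are therefore the same in $Y$ as in $X$. Consequently, the counterexamples below pass from a subspace to the whole space.

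For $a\ne b$ put
$$H(a,b)=\{y:\langle Ja-Jb,y-b\rangle\le0\}.$$
Then $a\notin H(a,b)$ and $\Pi_{H(a,b)}a=b$. For every $x$, the functional $B_{H(a,b)}x$ is a nonnegative multiple of $Ja-Jb$.

**Lemma 2.1** *Suppose that $J$ is weakly sequentially continuous. Let $(x_i)$ and $(y_i)$ be bounded families with weak limits $x$ and $y$ along an ultrafilter. Taking all limits along it, put*
$$a_i=Jx_i-Jy_i,\qquad U=\lim g(x_i-x),\qquad V=\lim g(y_i-y).$$
*Then $a_i\rightharpoonup Jx-Jy$. If $z\in X$ satisfies*
$$\lim\langle a_i-(Jx-Jz),y_i-z\rangle\ge0, \tag{2.5}$$
*then*
$$0\le\langle Jy-Jz,y-z\rangle\le U-V\le\lim\langle a_i,x_i-x\rangle. \tag{2.6}$$

*Proof* The intersection of a closed ball with the preimage under $J$ of a weakly closed set is weakly sequentially compact. It is weakly compact by the Eberlein–Šmulian theorem. Thus $J$ is weakly continuous on bounded sets, which gives the first assertion.

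Put $u_i=x_i-x$ and $v_i=y_i-y$. At every $w\in X$, the convex function $w\mapsto\lim g(w+u_i)$ has the subgradient $Jw$. Hence
$$\lim g(w+u_i)=g(w)+U, \tag{2.7}$$
and similarly $\lim g(w+v_i)=g(w)+V$. (This identity is classical; compare [11] and property $(m_2)$ in [14].) It follows that
$$\lim\langle Jx_i,u_i\rangle=\lim\|x_i\|^2-\|x\|^2=2U$$
and
$$\lim\langle Jx_i,v_i-u_i\rangle\le\lim\big(g(x+v_i)-g(x+u_i)\big)=V-U.$$
Therefore $\lim\langle Jx_i,v_i\rangle\le U+V$. By symmetry, $\lim\langle Jy_i,v_i\rangle=2V$ and $\lim\langle Jy_i,u_i\rangle\le U+V$. We obtain
$$\lim\langle a_i,v_i\rangle\le U-V\le\lim\langle a_i,u_i\rangle.$$
Finally, (2.5) can be rewritten as $\lim\langle a_i,v_i\rangle\ge\langle Jy-Jz,y-z\rangle$. □

Note that (2.5) holds if $y_i=Tx_i$ and $z=Tx$ for a mapping $T$ of firmly nonexpansive type.

**Lemma 2.2** *Let $H=\{y:\langle n,y-b\rangle\le0\}$, where $n\ne0$, and let $Q$ be a bounded set at positive distance from $H$. There are constants $0<c\le c'$ with the following property. Let $h_\delta$, $0<\delta\le1$, be convex functions on $X$ with a common Lipschitz constant and $h_\delta(b)=0$, and put*
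$$D_\delta=\{y:\langle n,y-b\rangle+\delta h_\delta(y)\le0\}.$$
*Then $\Pi_{D_\delta}\to\Pi_H$ uniformly on $Q$ as $\delta\to0$. Moreover, for all sufficiently small $\delta$ and all $x\in Q$,*
$$B_{D_\delta}x=\lambda(n+\delta\zeta)\quad\text{for some }\lambda\in[c,c'],\ \zeta\in\partial h_\delta(\Pi_{D_\delta}x). \tag{2.8}$$

*Proof* Both sets contain $b$, so $y=\Pi_{D_\delta}x$ and $y'=\Pi_Hx$ are bounded uniformly in $x\in Q$ and $\delta$. Choose $e$ with $\langle n,e\rangle=1$. There is a constant $M$ such that $y-M\delta e\in H$ and $y'-M\delta e\in D_\delta$ for small $\delta$. By (2.2),
$$\langle Jx-Jy,y'-y\rangle\le O(\delta),\qquad\langle Jx-Jy',y-y'\rangle\le O(\delta).$$
Adding and using (2.1) gives uniform convergence.

For small $\delta$, the point $b-e$ satisfies the inequality defining $D_\delta$ strictly. The multiplier rule therefore gives the representation (2.8) with some $\lambda\ge0$. Taking norms shows that $\lambda$ tends uniformly to $\|Jx-Jy'\|/\|n\|$. This quantity does not depend on $h_\delta$ and is bounded on $Q$. It is bounded away from zero because $\|x-y'\|\ge\operatorname{dist}(Q,H)>0$. □

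We next use iterated limits, as in the theory of spreading models and types [6,17]. Fix a weakly null sequence $(\xi_k)$ in the unit ball of $X^*$ and a free ultrafilter $\mathcal U$ on $\mathbb N$. For $s\ge0$ and a function $f$ bounded on bounded subsets of $X^*$, put
$$S_sf(\eta)=\lim_{k,\mathcal U}f(\eta+s\xi_k).$$
A *word* is a finite sequence $w=(s_1,\dots,s_N)$ of nonnegative numbers. We write $(v,w)$ for concatenation, $|w|=(\sum s_j^2)^{1/2}$, and $S_w=S_{s_1}\cdots S_{s_N}$. Thus
$$S_wf(\eta)=\lim_{k_1,\mathcal U}\cdots\lim_{k_N,\mathcal U}f\Big(\eta+\sum_js_j\xi_{k_j}\Big).$$
These operators are linear, preserve order, and fix constants. Weak lower semicontinuity and homogeneity give
$$S_sG\ge G,\qquad S_{tw}G(t\eta)=t^2S_wG(\eta)\quad(t>0). \tag{2.9}$$
We call $w$ *neutral* if $S_wG-G$ is constant. By (2.9), neutrality is unaffected by multiplying a word by a positive number.

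The following lemma is the key to the necessity proof.

**Lemma 2.3** *If the word $(1)$ is not neutral, then there is a word $w$ such that $(s,w)$ is not neutral for any $s\ge0$.*

*Proof* Put $d=S_1G-G$ and choose $\eta_0$ with $\gamma:=|d(\eta_0)-d(0)|>0$. Suppose, to the contrary, that every word can be made neutral by prefixing one number.

In particular, $(s,1)$ is neutral for some $s$, and necessarily $s>0$. Then $S_sG\le S_sS_1G=G+\text{const}$. By (2.9), there is $M$ such that $S_tG\le G+\frac12M^2t^2$ for all $t\ge0$. Iterating gives, for every word $v$,
$$r(v):=\big(2S_vG(0)\big)^{1/2}\le M|v|. \tag{2.10}$$
Here $r(v)$ is the iterated limit of the norms of the sums associated with $v$.

Let $\varepsilon>0$. There is $K$ such that
$$\|J^{-1}(\eta+\zeta)-J^{-1}\eta\|\le\varepsilon\|\eta\|+K\|\zeta\|\quad\text{for all }\eta,\zeta\in X^*. \tag{2.11}$$
Indeed, by homogeneity and uniform continuity there is $\rho>0$ such that the left side is at most $\varepsilon\|\eta\|$ when $\|\zeta\|\le\rho\|\eta\|$. Otherwise it is at most $(1+2/\rho)\|\zeta\|$.

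Choose $N$ with $K\|\eta_0\|N^{-1/2}\le\varepsilon$, and put $e_j=S_{j/N}G-S_{(j-1)/N}G$ for $1\le j\le N$. Since
$$e_j(\eta)=\lim_{k,\mathcal U}\int_{(j-1)/N}^{j/N}\langle\xi_k,J^{-1}(\eta+t\xi_k)\rangle\,dt,$$
inequality (2.11) yields
$$|e_j(\eta+\zeta)-e_j(\eta)|\le N^{-1}\big(\varepsilon(1+\|\eta\|)+K\|\zeta\|\big). \tag{2.12}$$

Let $v_0$ be the empty word. Choose successively $s_j\ge0$ and $v_j=(s_j,v_{j-1})$ so that $(v_j,j/N)$ is neutral. The word $(v_{j-1},(j-1)/N)$ is also neutral, so
$$S_{v_j}S_{j/N}G=G+\text{const},\qquad S_{v_j}S_{(j-1)/N}G=S_{s_j}G+\text{const}.$$
Hence $S_{s_j}G-G=\text{const}-S_{v_j}e_j$. Compare the values of this identity at $s_j\eta_0$ and at $0$. By (2.9), (2.10) and (2.12),
$$\gamma s_j^2\le N^{-1}\big(\varepsilon(1+M|v_N|)+K\|\eta_0\|s_j\big).$$
Summing over $j$ and using $\sum s_j\le N^{1/2}|v_N|$, we get
$$\gamma|v_N|^2\le\varepsilon\big(1+(M+1)|v_N|\big).$$

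Thus $|v_N|\to0$, and hence $r(v_N)\to0$, as $\varepsilon\to0$. By the triangle inequality,
$$\big|(2S_{v_N}S_1G)^{1/2}-(2S_1G)^{1/2}\big|\le r(v_N).$$
So $d$ is a pointwise limit of the constant functions $S_{v_N}S_1G-G$. This contradicts $\gamma>0$. □

**Proposition 2.1** *Suppose that $X$ is separable and $J$ is not weakly sequentially continuous. Then there are $a\in X$, a sequence $(z_k)$ in $X$, points $b_1,\dots,b_m\ne a$, and $\ell_1,\dots,\ell_m\in X^*$ such that*
$$z_k\rightharpoonup a,\qquad\|z_{k+1}-z_k\|\to0,\qquad\liminf_{k\to\infty}\max_{j\le m}\langle\ell_j,\Pi_{H(a,b_j)}z_k-b_j\rangle>0. \tag{2.13}$$

*Proof* *Step 1: a chain of segments in $X^*$.* The mapping $J^{-1}$ is not weakly sequentially continuous either. Otherwise, whenever $x_k\rightharpoonup x$, every weakly convergent subsequence of $(Jx_k)$ would have the limit $Jx$.

After scaling and passing to a subsequence, there are therefore a weakly null sequence $(\xi_k)$ in the unit ball of $X^*$ and a point $\eta$ such that $J^{-1}(\eta+\xi_k)$ has a weak limit different from $J^{-1}\eta$. This limit is a subgradient of $S_1G$ at $\eta$, so $(1)$ is not neutral. Take $w=(s_1,\dots,s_N)$ from Lemma 2.3 and put
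$$f_\theta=S_{1-\theta}S_{\theta w}G\qquad(0\le\theta\le1).$$
Then $f_\theta-G$ is nonconstant for every $\theta$.

Fix a dense sequence of pairs $(\eta,\theta)$ in $X^*\times[0,1]$. Choose $k_j\ge j$ so that $S_{\theta w}G(\eta+(1-\theta)\xi_{k_j})$ is within $1/j$ of $f_\theta(\eta)$ for the first $j$ pairs. Next choose $l_1,\dots,l_N\ge j$ successively so that $\omega_j=\sum_rs_r\xi_{l_r}$ satisfies
$$\big|G(\eta+(1-\theta)\xi_k+\theta\omega_j)-S_{\theta w}G(\eta+(1-\theta)\xi_k)\big|<1/j$$
for the same pairs and $k\in\{k_j,k_{j+1}\}$. Define
$$q_{2j-1}(\theta)=(1-\theta)\xi_{k_j}+\theta\omega_j,\qquad q_{2j}(\theta)=(1-\theta)\xi_{k_{j+1}}+\theta\omega_j.$$
These segments are uniformly bounded, and $q_i(\theta)\rightharpoonup0$. Consecutive segments meet, alternately at $\theta=1$ and at $\theta=0$. By density and equicontinuity,
$$G(\eta+q_i(\theta))\to f_\theta(\eta)\quad\text{for all }\eta,\theta. \tag{2.14}$$

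By (2.14), each $f_\theta$ inherits uniform convexity and uniform Fréchet differentiability on bounded sets from $G$. Every weak cluster point of $J^{-1}(\eta+q_i(\theta))$ is a subgradient of $f_\theta$ at $\eta$, and so equals $f_\theta'(\eta)$. Using the uniform continuity of $J^{-1}$, we conclude that
$$J^{-1}\big(\eta_k+q_{i_k}(\theta_k)\big)\rightharpoonup f_\theta'(\eta)\quad\text{if }\eta_k\to\eta,\ \theta_k\to\theta,\ i_k\to\infty. \tag{2.15}$$

Since $f_\theta\ge G$, the function $f_\theta-\langle\cdot,x\rangle$ has a unique minimizer $W_\theta x$. It is characterized by $f_\theta'(W_\theta x)=x$, and it is bounded uniformly in $\theta$ when $x$ ranges over a bounded set. When $(\theta,x)$ converges, the minimized functions converge uniformly on bounded sets. Uniform convexity then shows that $(\theta,x)\mapsto W_\theta x$ is norm continuous.

*Step 2: the choice of $a$.* First, no $W_\theta$ has the form $cJ+\eta_0$ with $c\in\mathbb R$ and $\eta_0\in X^*$. Otherwise $c\ne0$ and $f_\theta=c^{-1}G(\cdot-\eta_0)+\text{const}$. On the other hand, (2.14), the Fréchet differentiability of $G$, and $q_i(\theta)\rightharpoonup0$ give
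$$f_\theta(t\eta)=t^2G(\eta)+o(t)\qquad(t\to\infty)$$
for every $\eta$. Comparing the terms of order $t^2$ and $t$ gives $c=1$ and $\eta_0=0$. Then $f_\theta-G$ is constant, a contradiction.

We claim that there is $a\in X$ for which no $\theta\in[0,1]$ satisfies
$$W_\theta b-W_\theta a\in\mathbb R\,(Jb-Ja)\quad\text{for all }b\in X. \tag{2.16}$$
Suppose not. As $X$ is infinite-dimensional, we can choose unit vectors $a_k$ with $Ja_k\rightharpoonup0$. There are then $\theta_k$ and scalars $c_k(b)$ with
$$W_{\theta_k}b-W_{\theta_k}a_k=c_k(b)(Jb-Ja_k).$$
The numbers $c_k(0)$ are bounded, so we may assume that $c_k(0)\to c$ and $\theta_k\to\theta$. Subtracting the identity for $b=0$ gives
$$W_{\theta_k}b-W_{\theta_k}0-c_k(0)Jb=\big(c_k(b)-c_k(0)\big)(Jb-Ja_k).$$
The left side converges in norm, whereas $(Ja_k)$ has no norm convergent subsequence. Hence $c_k(b)-c_k(0)\to0$. This yields $W_\theta=cJ+W_\theta0$, which was just excluded. The claim follows, and we fix such a point $a$.

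*Step 3: the sequence.* The arcs $\theta\mapsto J^{-1}(W_\theta a+q_i(\theta))$ are uniformly equicontinuous, and consecutive arcs meet. Traverse them in order, alternately forwards and backwards, sampling the $i$th arc with mesh $1/i$. This gives a sequence
$$z_k=J^{-1}\big(W_{\theta_k}a+q_{i_k}(\theta_k)\big),\qquad i_k\to\infty,$$
with $\|z_{k+1}-z_k\|\to0$. Applying (2.15) to subsequences along which $\theta_k$ converges shows that $z_k\rightharpoonup a$.

Suppose that the last condition in (2.13) fails for every finite family $(b_j,\ell_j)$. Let $Z$ be a countable dense subset of $X\setminus\{a\}$. Since $X^*$ is separable, a diagonal argument gives a subsequence along which $\Pi_{H(a,b)}z_k\rightharpoonup b$ for every $b\in Z$. We may also assume that $\theta_k\to\theta$. For fixed $b\in Z$,
$$J\Pi_{H(a,b)}z_k=W_{\theta_k}a-\lambda_k(Ja-Jb)+q_{i_k}(\theta_k)$$
with $(\lambda_k)$ bounded. If $\lambda$ is a cluster point of $(\lambda_k)$, then (2.15) gives $W_\theta b=W_\theta a-\lambda(Ja-Jb)$. By continuity, (2.16) holds, contrary to the choice of $a$. □

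## 3 Existence theorems

We first show that (2.13) produces problems without solutions.

**Lemma 3.1** *Suppose that (2.13) holds, with $b_j\neq a$ for all $j$. Then there are $C,L,D_1,\dots,D_m\in\mathcal C(X)$ such that*
$$VI(C,B_{D_1}+\dots+B_{D_m})=\emptyset$$
*and the product*
$$\Pi_C\,\Pi_{D_m}(\Pi_L\Pi_{D_{m-1}})\cdots(\Pi_L\Pi_{D_1}) \tag{3.1}$$
*has no fixed point. For $m=1$ this product is $\Pi_C\Pi_{D_1}$.*

*Proof* Put $n_j=Ja-Jb_j$, $H_j=H(a,b_j)$, and $\sigma_j(x)=\langle\ell_j,\Pi_{H_j}x-b_j\rangle$. Each $\sigma_j$ is uniformly continuous on bounded sets and vanishes at $a$. In particular, (2.13) forces $X$ to be infinite-dimensional. After scaling the $\ell_j$, we have $\max_j\sigma_j(z_k)\ge5$ for large $k$.

*Step 1: the set $C$.* Let $E$ be the intersection of the kernels of all $n_j$ and $\ell_j$, and put $L=a+E$. Choose $e_1,e_2\in E$ with biorthogonal functionals $e_1^*,e_2^*$. Let $P$ be a bounded linear projection onto the finite-codimensional subspace $E\cap\ker e_1^*\cap\ker e_2^*$, and put
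$$v_k=P(z_k-a)+k^{-1}e_1-k^{-2}e_2\in E.$$
Since $I-P$ has finite rank, $\|a+v_k-z_k\|\to0$. Hence $v_k\rightharpoonup0$ and $\|v_{k+1}-v_k\|\to0$. For sufficiently large $k_0$ we therefore have
$$\max_j\sigma_j\ge4\quad\text{on }\ \Gamma:=\bigcup_{k\ge k_0}[a+v_k,a+v_{k+1}]. \tag{3.2}$$
Define
$$C=\Big\{a+\sum_{k\ge k_0}\gamma_kv_k:\ \gamma_k\ge0,\ \sum\gamma_k\le1\Big\}\subset L.$$
This convex set is weakly compact, because $(\gamma_k)\mapsto\sum\gamma_kv_k$ is weak\*-to-weak continuous on $\ell^1$.

For $t\in\mathbb R$ put $\mu_t=2te_1^*+e_2^*$, so that
$$\langle\mu_t,v_k\rangle=t^2-(t-1/k)^2.$$
If $t\le0$, all these numbers are negative. If $t>0$, their maximum over $k\ge k_0$ is positive and is attained at one index or at two consecutive indices. Thus every maximizer $x$ of $\mu_t$ on $C$ satisfies
$$x=a\ \text{ if }t\le0,\qquad x\in\Gamma\ \text{ if }t>0. \tag{3.3}$$

*Step 2: the sets $D_j$.* The bounded set $Q=\{x\in L:\operatorname{dist}(x,C)\le1\}$ is at positive distance from each $H_j$. Take constants $c,c'$ from Lemma 2.2 that work for all $j$, and put $\tau=c/(mc')$. Define
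$$h_{j,\delta}(y)=\max\big\{-\delta\langle\mu_\tau,y-b_j\rangle,\ \langle\ell_j-\delta\mu_{-1},y-b_j\rangle-2\big\}, \tag{3.4}$$
$$D_j=\{y:\langle n_j,y-b_j\rangle+\delta h_{j,\delta}(y)\le0\}.$$
Since $n_j$ and $\ell_j$ vanish on $E$, Lemma 2.2 gives, for small $\delta$ and every $x'\in Q$,
$$(B_{D_j}x')|_E=-\delta^2\lambda_j\,\mu_{t_j}|_E,\qquad\lambda_j\in[c,c'],\quad t_j\in[-1,\tau]. \tag{3.5}$$
Here $t_j=\tau$ if the first entry in (3.4) is strictly larger at $\Pi_{D_j}x'$, and $t_j=-1$ if the second is strictly larger.

Choose $\rho\in(0,1]$ so that $|\sigma_j(x')-\sigma_j(x)|\le\frac12$ whenever $x\in C$ and $\|x'-x\|\le\rho$. For such $x$ and $x'\in L$, and for small $\delta$, the number $\langle\ell_j,\Pi_{D_j}x'-b_j\rangle$ is within $1$ of $\sigma_j(x)$. The terms containing $\delta$ in (3.4) tend to zero uniformly on bounded sets. Consequently, in (3.5),
$$t_j=\tau\ \text{ if }\sigma_j(x)=0,\qquad t_j=-1\ \text{ if }\sigma_j(x)\ge4. \tag{3.6}$$

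*Step 3: absence of solutions.* We claim that there are no $x\in C$ and $x^0,\dots,x^{m-1}\in L$, all within distance $\rho$ of $x$, such that
$$\Big\langle\sum_{j=1}^mB_{D_j}x^{j-1},\,v-x\Big\rangle\ge0\quad\text{for all }v\in C. \tag{3.7}$$
By (3.5), such an $x$ maximizes $\mu_t$ on $C$, where $t=\sum\lambda_jt_j/\sum\lambda_j$. If $t\le0$, then $x=a$ by (3.3), and (3.6) gives $t=\tau>0$. If $t>0$, then $x\in\Gamma$, so some $t_j$ equals $-1$ by (3.2) and (3.6). But then
$$\sum\lambda_jt_j\le-c+(m-1)c'\tau<0.$$
Both cases are contradictory, which proves the claim. Taking all $x^j=x$ shows that the variational inequality has no solution.

For the product, start from $x^0=x\in C$ and put $y^j=\Pi_{D_j}x^{j-1}$ and $x^j=\Pi_Ly^j$. By (2.2),
$$Jx^j|_E=Jy^j|_E=(Jx^{j-1}-B_{D_j}x^{j-1})|_E. \tag{3.8}$$
As long as $x^{j-1}\in Q$, these points are uniformly bounded, and (3.5) gives
$$\langle Jx^j-Jx^{j-1},x^j-x^{j-1}\rangle=O(\delta^2).$$
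By (2.1) and induction, $\|x^j-x^{j-1}\|\le\rho/m$ for all $j$ and all $x\in C$, once $\delta$ is small enough. If $x=\Pi_Cy^m$, then (2.2) and (3.8) imply (3.7), which is impossible.

Finally, fix $\delta$ and intersect $L$ and each $D_j$ with a closed ball containing all the projections used above. This makes the sets bounded and changes none of those projections. □

**Theorem 3.1** *Let $X$ be a uniformly smooth and uniformly convex Banach space. The following statements are equivalent.*

(i) *$J$ is weakly sequentially continuous.*

(ii) *$VI(C,A)\ne\emptyset$ whenever $C\in\mathcal C(X)$ and $A$ is a finite sum of operators that are strongly inverse-monotone on $C$.*

(iii) *$\Pi_CT_m\cdots T_1$ has a fixed point whenever $C\in\mathcal C(X)$ and $T_1,\dots,T_m\colon X\to X$ are of firmly nonexpansive type.*

(iv) *Every finite product of generalized projections onto members of $\mathcal C(X)$ has a fixed point.*

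(v) *For every $m$, the mapping $\Pi_C\Pi_D$ has a fixed point for all $C,D\in\mathcal C(X^m)$, where $X^m$ carries the norm $(\sum\|x_j\|^2)^{1/2}$.*

*Proof* Assume (i) and let $C\in\mathcal C(X)$. Let $i$ range over the nonempty finite subsets of $C$, and let $C_i$ be the convex hull of $i$. We take limits along an ultrafilter that contains $\{i:v\in i\}$ for every $v\in C$.

(i) ⇒ (ii). Write $A=\sum_jA^j$, where $T_j=J^{-1}(J-\alpha_jA^j)$ is of firmly nonexpansive type on $C$. The operator $A$ is bounded and continuous. By (2.4) and Brouwer's theorem, there are $x_i\in VI(C_i,A)$. Let $x\in C$ and $y^j$ be the weak limits of $x_i$ and $T_jx_i$. Lemma 2.1 gives
$$0\le\langle Jy^j-JT_jx,y^j-T_jx\rangle\le\alpha_j\lim\langle A^jx_i,x_i-x\rangle.$$
On the other hand, $\langle Ax_i,x_i-x\rangle\le0$ whenever $x\in i$. So all these limits vanish, and $y^j=T_jx$ for every $j$. By the first assertion of Lemma 2.1, $Ax_i\rightharpoonup Ax$. For each $v\in C$ we obtain
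$$\langle Ax,v-x\rangle=\lim\langle Ax_i,v-x_i\rangle\ge0.$$

(i) ⇒ (iii). By Brouwer's theorem, $\Pi_{C_i}T_m\cdots T_1$ has a fixed point $x_i^0\in C_i$. Put $x_i^j=T_jx_i^{j-1}$, let $x^j$ be the weak limit of $x_i^j$, and let $U_j=\lim g(x_i^j-x^j)$. By Lemma 2.1,
$$0\le\langle Jx^j-JT_jx^{j-1},x^j-T_jx^{j-1}\rangle\le U_{j-1}-U_j\qquad(1\le j\le m). \tag{3.9}$$
Put $z=\Pi_Cx^m$. Whenever $z\in i$, (2.2) gives
$$\langle Jx_i^m-Jx_i^0,x_i^0-z\rangle\ge0\ge\langle Jx^m-Jz,x_i^0-z\rangle.$$
So Lemma 2.1 also applies to the families $(x_i^m)$ and $(x_i^0)$, and yields
$$0\le\langle Jx^0-Jz,x^0-z\rangle\le U_m-U_0. \tag{3.10}$$
The right sides of (3.9) and (3.10) sum to zero. Hence $x^j=T_jx^{j-1}$ for every $j$, and $x^0=\Pi_Cx^m$.

Clearly (iii) implies (iv). The space $X^m$ is uniformly smooth and uniformly convex, and its duality mapping acts coordinatewise. Applying (i) ⇒ (iv) in $X^m$ therefore proves (i) ⇒ (v).

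Now suppose that (i) fails. The failure involves only one sequence and one test vector, so it also occurs in a separable closed subspace. Applied in that subspace, Proposition 2.1 and Lemma 3.1 show that (ii) and (iv) fail in $X$. Hence (iii) fails too.

For (v) we use Pierra's product construction [19]. With the sets from Lemma 3.1, put
$$\mathbf C=\{(x,\dots,x):x\in C\},\qquad\mathbf D=D_1\times\dots\times D_m.$$
The projection $\Pi_{\mathbf D}$ acts coordinatewise. By (2.4), a fixed point of $\Pi_{\mathbf C}\Pi_{\mathbf D}$ would give an element of $VI(C,\sum B_{D_j})$. Thus (v) fails. □

**Corollary 3.1** *If a uniformly smooth and uniformly convex space $X$ contains an isomorphic copy of $\ell^p$ for some $p\ne2$, then all the statements in Theorem 3.1 fail.*

*Proof* Let $(u_k)$ be a normalized sequence equivalent to the unit vector basis of $\ell^p$. Under (i), repeated use of (2.7) shows that the iterated limit of $\|u_{k_1}+\dots+u_{k_N}\|$ is $N^{1/2}$. This limit is also comparable to $N^{1/p}$, uniformly in $N$, which is a contradiction. □

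To measure approximate solvability, we use the gap function
$$\operatorname{gap}_{C,A}(x)=\sup_{v\in C}\langle Ax,x-v\rangle\qquad(x\in C).$$
It is nonnegative and vanishes exactly on $VI(C,A)$.

**Theorem 3.2** *Let $X=\ell^p$, where $1<p<\infty$ and $p\ne2$.*

(a) *There are $C,D\in\mathcal C(X)$ such that $\Pi_C\Pi_D$ has no fixed point. Equivalently, $VI(C,B_D)=\emptyset$.*

(b) *If $C\in\mathcal C(X)$ and $A$ is a finite sum of strongly inverse-monotone operators on $C$, then $VI(C,A+\varepsilon J)\ne\emptyset$ for every $\varepsilon>0$. In particular, $\inf_C\operatorname{gap}_{C,A}=0$.*

*Proof* (a) Let $(e_r)$ be the unit vector basis and $H=\{y:y_1\le0\}$. If $x_1>0$ and $x'=x-x_1e_1\ne0$, then (2.2) gives
$$\Pi_Hx=(\|x\|/\|x'\|)^{2-p}x'.$$
Take $a=e_1+e_2$ and $b=\Pi_Ha=2^{(2-p)/p}e_2$, so that $H=H(a,b)$.

Sample the segments $[e_r,e_{r+1}]$, $r\ge3$, with mesh tending to zero, and normalize. This gives unit vectors $u_k\rightharpoonup0$ with $\|u_{k+1}-u_k\|\to0$. For $z_k=a+u_k$, the second coordinate of $\Pi_Hz_k$ equals $(3/2)^{(2-p)/p}$, which differs from that of $b$. So (2.13) holds with $m=1$ and $\ell_1=\pm e_2^*$, and Lemma 3.1 applies.

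(b) Keep the notation of the proof of (i) ⇒ (ii), but take $x_i\in VI(C_i,A+\varepsilon J)$. Fix $j$ and put $y_i=T_jx_i$. Write $Jx_i=\eta+\xi_i$ and $Jy_i=\eta'+\zeta_i$, where $\xi_i,\zeta_i\rightharpoonup0$. By (2.3),
$$\langle(\xi_i-\zeta_i)-(\xi_l-\zeta_l),y_i-y_l\rangle\ge0.$$
Taking limits in $l$ and then in $i$ gives $\lim\langle\xi_i-\zeta_i,y_i\rangle\ge0$. Since $y_i=G'(\eta'+\zeta_i)$, convexity yields
$$\lim G(\eta'+\xi_i)\ge\lim G(\eta'+\zeta_i).$$

In $X^*=\ell^q$, every bounded weakly null family satisfies $\lim\|\chi+\xi_i\|^q=\|\chi\|^q+\lim\|\xi_i\|^q$ for all $\chi$. So the last inequality remains true with $\eta$ in place of $\eta'$. By convexity again,
$$\alpha_j\lim\langle A^jx_i,x_i-x\rangle=\lim\langle\xi_i-\zeta_i,x_i\rangle\ge\lim\big(G(\eta+\xi_i)-G(\eta+\zeta_i)\big)\ge0.$$
As $\lim\langle Ax_i+\varepsilon Jx_i,x_i-x\rangle\le0$, it follows that $\lim\langle Jx_i-Jx,x_i-x\rangle=0$. By (2.1), $x_i\to x$ in norm, and continuity gives $x\in VI(C,A+\varepsilon J)$. Finally, $\operatorname{gap}_{C,A}(x)\le\varepsilon\|x\|\operatorname{diam}C$. □

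**Theorem 3.3** *Let $X=L^p[0,1]$, where $1<p<\infty$ and $p\ne2$. There are $C,D\in\mathcal C(X)$ such that*
$$\inf_{x\in C}\operatorname{gap}_{C,B_D}(x)>0\qquad\text{and}\qquad\inf_{x\in C}\|x-\Pi_C\Pi_Dx\|>0.$$

*Proof* Let $\mathcal H=\ell^2$, with norm $|\cdot|$. Gaussian variables embed $\mathcal H$ isometrically in $L^p$ of each half of $[0,1]$. We may therefore work in the subspace
$$Y=(\mathbb R\oplus_2\mathcal H)\oplus_p(\mathbb R\oplus_2\mathcal H).$$
If $x=(s_1,u_1;s_2,u_2)$ has nonzero block norms $r_1,r_2$, then $J$ multiplies the $j$th block by $\omega_j(x)=(r_j/\|x\|)^{p-2}$.

Take $a=(1,0;1,0)$, $b=(1,0;2,0)$, $n=Ja-Jb$ and $H=H(a,b)$. For $\rho>0$ put
$$x(u)=(1,\rho u;1,\rho u),\qquad C=\{x(u):|u|\le1\}.$$
The $\mathcal H$-components of $n$ vanish. Hence $C$ is at positive distance from $H$, and $Jx(u)$ and $J\Pi_Hx(u)$ have the same $\mathcal H$-components. As $\rho\to0$, we have $\Pi_Hx(u)\to b$ uniformly. The $\mathcal H$-components of $\Pi_Hx(u)$ are therefore $\rho(\kappa_j+o(1))u$, where $\kappa_j=\omega_j(a)/\omega_j(b)$.

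Since $\kappa_1/\kappa_2=2^{p-2}\ne1$, the $\mathcal H$-components of any $y\in Y$ can be written uniquely as
$$\rho(\kappa_1z+d),\qquad\rho(\kappa_2z+d).$$
Put $\Lambda y=(z,d)$. Then $\Lambda\Pi_Hx(u)\to(u,0)$ uniformly in $|u|\le1$ as $\rho\to0$.

By [3], there is a Lipschitz retraction $R$ of the closed unit ball of $\mathcal H$ onto its unit sphere. Let $K$ be its Lipschitz constant. Then $|Ru-u|\le(K+1)(1-|u|)$, so
$$1+\langle Ru,u\rangle\ge\max\{1-|u|,\ 2-(K+1)(1-|u|)\}\ge\frac2{K+2}. \tag{3.11}$$
Define a convex Lipschitz function on $\mathcal H\times\mathcal H$ by
$$h(z,d)=\sup_{|w|\le1}\Big\{\langle w,z\rangle-\tfrac12|w|^2+\langle Rw,d\rangle\Big\}.$$
We have $h(0,0)=0$. For $|u|\le1$, completing the square gives
$$0\le h(u+z,d)-\tfrac12|u|^2-\langle u,z\rangle-\langle Ru,d\rangle\le\tfrac12(|z|+K|d|)^2.$$
By convexity, every subgradient of $h$ at a point within distance $r$ of $(u,0)$ is within $O(r)$ of $(u,Ru)$, uniformly in $u$.

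Put $D=\{y:\langle n,y-b\rangle+\delta h(\Lambda y)\le0\}$. Choose first $\rho$ and then $\delta$ sufficiently small. Since $\Lambda(x(u)-x(u'))=(0,u-u')$, Lemma 2.2 gives, for each $|u|\le1$,
$$\langle B_Dx(u),x(u)-x(u')\rangle=\lambda\delta\langle\psi,u-u'\rangle\qquad(|u'|\le1),$$
where $\lambda\ge c>0$ and $|\psi-Ru|\le1/(2K+4)$. By (3.11),
$$\operatorname{gap}_{C,B_D}(x(u))=\lambda\delta\big(\langle\psi,u\rangle+|\psi|\big)\ge\frac{c\delta}{K+2}.$$
Intersecting $D$ with a closed ball containing $\Pi_D(C)$ makes it bounded and preserves this estimate.

Finally, let $x\in C$ and $x^+=\Pi_C\Pi_Dx$. By (2.2), for every $v\in C$,
$$\langle B_Dx,x-v\rangle\le\langle B_Dx,x-x^+\rangle+\langle Jx-Jx^+,x^+-v\rangle.$$
The right side tends to zero uniformly in $v$ as $\|x-x^+\|\to0$. Hence $\|x-x^+\|$ is bounded away from zero on $C$. □
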